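# Identifying turnout from callback data by comparing two distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Election surveys tend to overstate turnout, in part because nonvoters are less willing to answer them. Li et al. (2025) showed that callback records and the population distribution of covariates identify the full-data distribution under the stableness of resistance assumption. Their proof, like that of Miao et al. (2025), constructs an integral equation for a nuisance function and shows that its solution is unique. We give a simpler proof of the same theorem, with no equation to solve. For two candidate distributions, the set on which one density exceeds the other depends on the covariates alone. Both candidates give this set the same probability, so it is null. The argument covers any type of outcome and covariates and any number of calls. It also gives the exact effect, in total variation, of an error in the covariate distribution, and it determines the scales on which stableness yields identification.

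## 1 Introduction

Surveys of voting behavior routinely find more voters than the official count allows. One reason is nonignorable nonresponse: the chance of answering depends on the answer itself, even among people with the same covariates. The observed data then leave turnout undetermined, and any correction must begin with an identification theorem.

Callback data, which record the attempt at which each unit responded, are one source of such theorems. Alho (1990) modeled successive calls by logistic regressions with common slopes, an approach developed by Kim and Im (2014), Qin and Follmann (2014) and Guan et al. (2018). Miao et al. (2025) removed the parametric restrictions with their stableness of resistance (SOR) assumption and proved identification when covariates are fully observed. Li et al. (2025) allowed covariates to be missing too, provided that their distribution is known. Known margins also serve to identify other nonignorable models (Hirano et al., 2001; Sadinle and Reiter, 2019). Recent callback methods (Wang et al., 2026a,b) refer to the earlier literature for identifiability. The only proof of nonparametric identification under SOR that we know is the integral-equation argument of Miao et al., which Li et al. adapt.

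This article proves Theorem 1 of Li et al. (2025), with its hypotheses and conclusion unchanged, by computing one odds ratio and comparing the probabilities of one event. No result of the earlier papers is assumed. The odds ratio formula is an elementary rearrangement of Proposition 1 of Miao et al. (2025), whose proof also rests on monotonicity. Integrating over the set where one density exceeds another is a classical device (see Scheffé, 1947). Our contribution is the observation that, under SOR, this set is a covariate event, which makes the rest of the earlier argument unnecessary.

Two further results follow from this observation. First, among SOR distributions with the same respondent data, total variation distance equals the distance between the covariate distributions. Second, stableness identifies the full-data distribution on the risk ratio scale, a possibility raised by Li et al. (2025, Section S1.2), but not on the risk difference or probit scale.

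## 2 The callback design

The motivating example in Li et al. (2025) is the 2020 Non-Response Follow-Up study of the American National Election Study, a mail survey with two rounds of invitations. They report a weighted turnout above 85% among its respondents, against 66.4% in the voting-eligible population. Neither the vote nor the demographic characteristics of nonrespondents are recorded.

In general, let $Y$ be the outcome and let $X=(X_1,X_2)$ be the covariates, where $X_1$ is missing whenever $Y$ is and $X_2$ is always recorded. These variables may be discrete, continuous or mixed, and either part of $X$ may be empty. The survey makes $K\ge2$ calls, and $R_k\in\{0,1\}$ indicates a response at or before call $k$. Thus $R_1\le\cdots\le R_K$, and the observed variables are

$$
\mathcal O=(R_KX_1,\;X_2,\;R_KY,\;R_1,\ldots,R_K).
$$

We write $f$ for a generic distribution or density. All distributions refer to the target population, so known sampling weights are regarded as already applied.

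## 3 Methodology

### 3.1 Model assumptions and identification

The response propensities at the first two calls are

$$
\pi_1(X,Y)=f(R_1=1\mid X,Y),\qquad \pi_2(X,Y)=f(R_2=1\mid R_1=0,X,Y).
$$

Taking $Y=0$ as the reference level, put $A_k(x)=\operatorname{logit}\pi_k(x,0)$ and define the log odds ratio function $\Gamma_k$ by

$$
\operatorname{logit}\pi_k(X,Y)=A_k(X)+\Gamma_k(X,Y),\qquad k=1,2. \tag{1}
$$

**Assumption 1 (Stableness of resistance).** With probability one, $\Gamma_1(X,Y)=\Gamma_2(X,Y)$.

Nothing is assumed about later calls.

**Theorem 1 (Li et al., 2025).** *Suppose that Assumption 1 holds and that $0<\pi_k(X,Y)<1$ for $k=1,2$. Then $f(\mathcal O)$ and $f(X)$ identify $f(X,Y,R_1,\ldots,R_K)$. That is, two full-data distributions that satisfy these conditions and share $f(\mathcal O)$ and $f(X)$ are equal.*

The complete proof is in Section S1.1 of the Supplementary Material. To see the idea, divide the units at a given $(x,y)$ into three groups, with densities

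$$
a=f(x,y,R_1=1),\qquad b=f(x,y,R_1=0,R_2=1),\qquad c=f(x,y,R_2=0).
$$

The observed data determine $a$ and $b$. Table 1 shows how the groups behave at each call.

**Table 1.** Response at the first two calls, for fixed $(x,y)$

| | Respond | Do not respond |
|---|:---:|:---:|
| First call | $a$ | $b+c$ |
| Second call | $b$ | $c$ |

Assumption 1 says that the odds ratio of this table does not depend on $y$:

$$
\frac ab\cdot\frac{c}{b+c}=\exp\{A_1(x)-A_2(x)\}. \tag{2}
$$

The left side increases with $c$. So if one candidate has more nonrespondents than another at $(x,y)$, it has more at every outcome level for that $x$. It then has more units with covariate value $x$, which is impossible when $f(X)$ is known.

### 3.2 Comparison with the earlier proof

Miao et al. (2025, Theorem 1) and Li et al. (2025, Section S3.1) first express the missing-data quantities through the unknown function $D=A_2-A_1$. They then integrate out the outcome at each $x$. Up to normalization, the resulting equation is

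$$
f(x)-\int(a+b)\,dy=\int\frac{b^2}{a\,e^{D(x)}-b}\,dy.
$$

They restrict $D(x)$ to the range where the denominator is positive and differentiate under the integral sign to prove uniqueness. Finally, they substitute $D$ back to recover the full-data distribution.

The differentiation could be avoided by noting that the integrand is monotone, but the other steps would remain. Our proof omits those as well. It never solves (2) for $c$, so there is no integral equation, admissible range or back-substitution. Nor does it condition on $X=x$. It integrates only a difference of two probability densities, so no question of integrability arises. The earlier equation remains useful for computing the identified distribution.

### 3.3 Error in the covariate distribution

In practice $f(X)$ is known only approximately. Li et al. (2025), for example, take its demographic part from the Current Population Survey. Our proof uses $f(X)$ only to set one difference of probabilities to zero. Keeping that difference gives a quantitative form of Theorem 1.

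Write $P_X$ for the covariate distribution under a full-data distribution $P$, and let $\operatorname{TV}(P,P')=\sup_E|P(E)-P'(E)|$.

**Theorem 2.** *Let $P$ and $P'$ satisfy Assumption 1 and the positivity condition of Theorem 1. If $P(E)=P'(E)$ for every event $E\subseteq\{R_K=1\}$, then*

$$
\operatorname{TV}(P,P')=\operatorname{TV}(P_X,P'_X).
$$

Suppose that the covariate distribution used is within $\varepsilon$ of the truth in total variation, and that it is compatible with the respondent data under the SOR model. By Theorem 2, the implied turnout is then within $\varepsilon$ of the true turnout, however low the response rate. The proof is in Section S1.2.

### 3.4 Stableness on other scales

Let $g:(0,1)\to\mathbb R$ be continuous and strictly increasing. The following assumption reduces to Assumption 1 when $g$ is the logit.

**Assumption 2 (Stableness on the scale $g$).** There is a measurable function $d$ such that $g\{\pi_1(X,Y)\}-g\{\pi_2(X,Y)\}=d(X)$ with probability one.

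In terms of Table 1, this contrast between the calls is

$$
H_g(a,b,c)=g\Big(\frac{a}{a+b+c}\Big)-g\Big(\frac{b}{b+c}\Big).
$$

**Theorem 3.** *Theorem 1 holds with Assumption 2 in place of Assumption 1 if and only if $c\mapsto H_g(a,b,c)$ is one-to-one on $(0,\infty)$ for all $a,b>0$. When this condition fails, identification fails already for a binary outcome without covariates.*

**Example 1.** The condition holds for the risk ratio scale, $g(t)=\log t$. It fails for the risk difference scale, $g(t)=t$, and for the probit scale, $g=\Phi^{-1}$, where $\Phi$ is the standard normal distribution function.

Theorem 3 is proved in Section S1.3, and Example 1 is verified in Section S2.

## 4 Discussion

Identification under SOR has a simple source. Once the respondent data are fixed, the assumption forces the numbers of nonrespondents at all outcome levels of a covariate stratum to rise or fall together. The known size of the stratum then prevents them from moving at all.

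The results here concern population distributions. In particular, Theorem 2 does not bound the error of an estimator based on parametric working models, and the negative cases in Example 1 do not exclude identification under further restrictions. Whether stableness is credible in a given survey remains a question for subject knowledge and sensitivity analysis.

---

# Supplementary Material

## S1 Proof of theorems

### S1.1 Proof of Theorem 1

Let $P$ and $P'$ be two distributions as in the theorem, with primes marking quantities under $P'$. Take densities with respect to $\mu$, the sum of the two distributions of $(X,Y)$, and read pointwise statements as holding $\mu$-almost everywhere. If $p$ is the density of $(X,Y)$, then its parts on $\{R_1=1\}$, $\{R_1=0,R_2=1\}$ and $\{R_2=0\}$ are

$$
a=p\pi_1,\qquad b=p(1-\pi_1)\pi_2,\qquad c=p(1-\pi_1)(1-\pi_2).
$$

Everything is observed on $\{R_K=1\}$, so $P$ and $P'$ agree there. In particular $a=a'$ and $b=b'$, and hence $p-p'=c-c'$. Since $p\pi_1=p'\pi_1'$ and $p+p'=1$, positivity gives $p,p'>0$, and so $a,b,c,c'>0$.

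Put $\rho=\exp(A_1-A_2)$. Dividing the first-call odds $a/(b+c)$ by the second-call odds $b/c$, and using (1) and Assumption 1, gives

$$
\rho(x)=\frac ab\cdot\frac{c}{b+c},\qquad \rho'(x)=\frac ab\cdot\frac{c'}{b+c'}.
$$

As $t/(b+t)$ is strictly increasing in $t>0$, we have $c(x,y)>c'(x,y)$ exactly when $x$ lies in $B=\{x:\rho(x)>\rho'(x)\}$. Therefore

$$
\int_{\{c>c'\}}(c-c')\,d\mu=\int_{\{x\in B\}}(p-p')\,d\mu=P(X\in B)-P'(X\in B). \tag{S.1}
$$

The right side is zero because $P$ and $P'$ share $f(X)$. Thus $c\le c'$, and by symmetry $c=c'$, so $p=p'$.

Subtracting from $p=p'$ the common part on $\{R_K=1\}$ shows that $P$ and $P'$ also agree on the only remaining response pattern, $R_1=\cdots=R_K=0$. Hence $P=P'$. ∎

### S1.2 Proof of Theorem 2

The derivation of (S.1) used only Assumption 1, positivity and agreement on $\{R_K=1\}$, so it applies here. The signed measure $P-P'$ is concentrated on the pattern $R_1=\cdots=R_K=0$, where its density is $p-p'=c-c'$. Its total mass is zero, so its largest absolute value is attained on the set where that density is positive. By (S.1),

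$$
\operatorname{TV}(P,P')=\int_{\{c>c'\}}(c-c')\,d\mu=P_X(B)-P'_X(B)\le\operatorname{TV}(P_X,P'_X).
$$

The reverse inequality holds because every covariate event is a full-data event. ∎

### S1.3 Proof of Theorem 3

Suppose that $H_g(a,b,\cdot)$ is one-to-one for all $a,b>0$. Being continuous, it is strictly monotone. The direction does not depend on $(a,b)$, because $H_g(a,b,2)-H_g(a,b,1)$ is continuous and never zero on the connected set $(0,\infty)^2$.

In the notation of Section S1.1, Assumption 2 gives $d(x)=H_g(a,b,c)$ and $d'(x)=H_g(a,b,c')$. Hence $c>c'$ exactly when $x\in B$, where $B=\{d>d'\}$ in the increasing case and $B=\{d<d'\}$ in the decreasing case. Equation (S.1) and the rest of that proof apply unchanged.

Conversely, suppose that $H_g(a,b,c_0)=H_g(a,b,c_1)$ for positive numbers $a,b,c_0,c_1$ with $c_0\ne c_1$. Let $Y$ be binary, let $X$ be constant, and set $R_k=R_2$ for $k>2$. Put $N=2a+2b+c_0+c_1$. For $y=0,1$, give the three response groups with $Y=y$ the probabilities

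$$
(a,\,b,\,c_y)/N\ \text{ under }P,\qquad (a,\,b,\,c_{1-y})/N\ \text{ under }P'.
$$

Both distributions satisfy positivity and Assumption 2. They have the same respondent data and the same nonresponse probability $(c_0+c_1)/N$, so they share $f(\mathcal O)$. Yet $P(Y=1)-P'(Y=1)=(c_1-c_0)/N\ne0$. ∎

## S2 Additional details for Example 1

*Risk ratio.* For $g=\log$,

$$
H_g(a,b,c)=\log\frac ab+\log\Big(1-\frac{a}{a+b+c}\Big),
$$

which is strictly increasing in $c$.

*Risk difference.* For $g(t)=t$, we have $H_g(6,1,2)=H_g(6,1,5)=1/3$. The construction in Section S1.3 gives two populations with the same observed-data distribution and turnouts $4/7$ and $3/7$.

*Probit.* For $g=\Phi^{-1}$, consider the continuous function

$$
h(c)=H_g(2,1,c)=\Phi^{-1}\Big(\frac{2}{3+c}\Big)-\Phi^{-1}\Big(\frac{1}{1+c}\Big).
$$

It vanishes at $c=1$ and is positive for $c>1$. Fix $\varepsilon>0$ and put $z=\Phi^{-1}\{1/(1+c)\}$, so that $z\to-\infty$ as $c\to\infty$. With $\phi$ the standard normal density, for all large $c$,

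$$
\Phi(z+\varepsilon)=\int_{-\infty}^z\phi(u)\,e^{-\varepsilon u-\varepsilon^2/2}\,du\ge e^{-\varepsilon z-\varepsilon^2/2}\,\Phi(z)\ge2\Phi(z)>\frac{2}{3+c}.
$$

Thus $h(c)<\varepsilon$ for all large $c$, and so $h(c)\to0$. By the intermediate value theorem, $h$ takes the value $h(2)/2$ both in $(1,2)$ and in $(2,\infty)$, so it is not one-to-one.
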